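# Differentially Private Learning of Massart Halfspaces in Polynomial Time with Nearly Linear Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider proper learning of halfspaces in $\mathbb R^d$ under $(\epsilon,\delta)$-differential privacy when each label is flipped with an unknown probability of at most $\eta$ (Massart noise). We give a polynomial-time algorithm which, for every feature distribution, attains error $\eta+\alpha+\mu_\rho$ from $O\big(\frac{d}{\alpha^{14}\epsilon}\log^9\frac{d}{\alpha\rho\delta}\big)$ examples. Here $\mu_\rho$ is the probability mass within distance $\rho$ of the target hyperplane. The dependence on $d$ is optimal up to logarithmic factors. Earlier efficient private learners with polylogarithmic dependence on $1/\rho$ have sample bounds at least quadratic in $d$, even for noiseless labels. Our algorithm is a reweighted least squares method whose weights only decrease. This makes the privacy cost of its many adaptive decisions telescope.

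## 1 Introduction

Halfspaces are the standard test case for both noise-tolerant and private learning. Let $(x,y)\sim\mathcal D$, with $\|x\|=1$ and $y\in\{\pm1\}$. We say $\mathcal D$ is an *$\eta$-Massart halfspace* [MN06] if, for some unit vector $w^*$ and all $x$,
$$\Pr[y\neq \operatorname{sign}\langle w^*,x\rangle\mid x]\le\eta<1/2 .$$
Random classification noise is the case of equality. Without privacy, error $\eta+\alpha$ is attainable in polynomial time [DGT19, CKMY20], and there is strong evidence that efficient algorithms cannot go substantially below $\eta$ [NT22, DKMR22].

A private learner needs some limit on the resolution of the problem, since thresholds on the line are not privately learnable [ALMM19]. We measure resolution by a parameter $\rho$ and write
$$\mu_\rho=\Pr[|\langle w^*,x\rangle|<\rho].$$
The exponential mechanism over a $\rho$-net attains error $\eta+\alpha+\mu_\rho$ with a sample size proportional to $d\log(1/\rho)$ [KLNRS11], but it takes exponential time. Efficient private learners pay either a polynomial in $1/\rho$ or a superlinear polynomial in $d$. For the latter kind, the gap to the linear lower bound is raised in [KMM+25, ENNV25], already for noiseless labels.

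This leads to the question of whether privacy, noise tolerance and polynomial running time can be had together from a nearly linear number of examples. We show that they can.

### 1.1 Contributions

Let $\operatorname{err}(w)=\Pr[y\langle w,x\rangle\le0]$.

**Theorem 1.** *Let $\eta\ge0$ and $\alpha,\rho,\epsilon,\delta\in(0,1)$, with $\eta+\alpha\le1/2$. There is an $(\epsilon,\delta)$-differentially private algorithm that uses*
$$O\Big(\frac{d}{\alpha^{14}\,\epsilon}\,\log^9\frac{d}{\alpha\rho\delta}\Big)$$
*examples and runs in time polynomial in this number. For every $\eta$-Massart halfspace, with probability at least $1-\delta$, it returns $\hat w$ with $\operatorname{err}(\hat w)\le\eta+\alpha+\mu_\rho$.*

Privacy holds for all datasets. For fixed $\alpha$ and $\epsilon$, the sample size is $\tilde O(d)$ even when $\rho$ and $\delta$ are quasi-polynomially small in $d$. The term $\mu_\rho$ is mild. For example, if the features have norm at most $R$ before normalization, and their projection on $w^*$ has density at most $B$, then $\mu_\rho\le2\rho RB$. Under random classification noise of rate $\eta$, the output disagrees with the target with probability at most $(\alpha+\mu_\rho)/(1-2\eta)$.

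The proof has three main steps.

1. The algorithm solves a long sequence of weighted regressions and keeps all weights secret. Each decision slightly lowers one weight. The squared influence of an example on a decision is charged to the resulting increase in that example's leverage score, and these charges telescope.
2. The same bound shows that the weights hardly depend on any single label, so they cannot concentrate on flipped labels. This lets us use one sample throughout.
3. A potential function shows that the error, averaged over the rounds of the algorithm, is small.

Our result settles the dependence on the dimension. We have not optimized the exponents of $1/\alpha$ and of the logarithm. When $\log(1/\rho)$ is polynomial in $d$, as for worst-case points on a grid, the bound is polynomial but no longer nearly linear.

### 1.2 Related Work

Efficient learning of halfspaces with random classification noise goes back to [BFKV98]. For Massart noise, [DGT19] gave an improper learner based on the leaky ReLU loss, and [CKMY20] gave a proper one that reweights this loss by inverse margins. The work [DKT21] removed the dependence of the sample size on the bit complexity. The sample bounds of these learners are superlinear in $d$. Our regression targets use the leaky ReLU gradient of [DGT19, CKMY20].

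Private learners with polynomial dependence on $1/\rho$ appear in [NUZ20] and, with random classification noise, in [BCS20]. Efficient private agnostic learners are known under distributional assumptions [RSS26]. Strong sample bounds are also known if running time is ignored [KMST20, MY26].

The closest efficient results concern private linear programming, and hence noiseless labels. The algorithm of [KMM+25] violates $\tilde O(d^5\log^{1.5}(1/\rho)/\epsilon)$ constraints. This was improved to $\tilde O(d^2\sqrt{\log(1/\rho)}/\epsilon)$ in [ENNV25], and a quadratic bound was recently obtained for programs with no margin [IRP26]. The learner implied by [ENNV25] has better dependence on $\alpha$ and $\rho$ than ours.

Several of our tools have precedents:

- Noise shaped by an unreleased covariance is used in [BGS+21], and is combined with control of leverage scores and residuals in [BHH+24].
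- Amortizing privacy over many runs of the exponential mechanism goes back to [GLM+10].
- Our logarithmic scores let the noise grow with the signal, as the private gradient method of [MUA+24] does.
- Our potential contains the volumetric barrier of [Vai96].
- Our leverage bound is a cup-game argument in the style of [DS87].
- The use of privacy to prevent overfitting is due to [DFH+15, BNS+16].

## 2 Preliminaries

Logarithms are natural, and running time is counted in real arithmetic. For a dataset $S=((x_i,y_i))_{i\le n}$, let $\operatorname{err}_S$ denote the empirical error.

**Differential Privacy (DP).** Two distributions are *$(\epsilon,\delta)$-close* if each gives every event at most $e^\epsilon$ times its probability under the other, plus $\delta$. The same inequality then holds for expectations of $[0,1]$-valued functions. An algorithm is $(\epsilon,\delta)$-DP if replacing one example yields $(\epsilon,\delta)$-close outputs. We use basic composition and two standard facts.

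- Choosing among $K$ hypotheses with probability proportional to $\exp(-\gamma n\operatorname{err}_S/2)$ is $(\gamma,0)$-DP. With probability at least $1-e^{-L}$, the choice has empirical error within $2(L+\log K)/(\gamma n)$ of the best [MT07].
- Running an $(\epsilon,\delta)$-DP algorithm on a uniformly random $n$-subset of $m$ examples is $(\frac nm(e^\epsilon-1),\delta)$-DP [BBG18].

**Ridge Regression.** Given rows $u_i\in\mathbb R^d$, targets $t_i$ and $\lambda>0$, define
$$H=\lambda I+\sum_iu_iu_i^\top,\qquad w=H^{-1}\sum_it_iu_i,\qquad P_{ij}=u_i^\top H^{-1}u_j,\qquad h_i=P_{ii}.$$
Then $w$ minimizes $\sum_i(\langle w,u_i\rangle-t_i)^2+\lambda\|w\|^2$. The *leverage scores* $h_i$ satisfy
$$h_i<1,\qquad |P_{ij}|\le\sqrt{h_ih_j},\qquad \sum_ih_i=d-\lambda\operatorname{tr}H^{-1}.$$
By the Sherman–Morrison formula, for $\zeta\in[0,1]$,
$$u_j^\top(H-\zeta u_iu_i^\top)^{-1}u_j=h_j+\frac{\zeta P_{ij}^2}{1-\zeta h_i},\tag{1}$$
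and deleting row $j$ changes $w$ to
$$w'=w-\frac{t_j-\langle w,u_j\rangle}{1-h_j}\,H^{-1}u_j.\tag{2}$$

## 3 Algorithm for Massart Halfspaces

**Parameters.** Let $C$ be a sufficiently large absolute constant, and set
$$\gamma=\frac\alpha8,\qquad c=1-2\eta-4\gamma\in(0,1),\qquad L=10\log\frac n{\rho\delta},\qquad \nu=\frac\gamma{10^4L},$$
$$K=2\Big\lceil\frac{10}{\gamma\nu}\Big\rceil,\qquad \kappa=\frac1{2K^2},\qquad \tau=\frac{\gamma^2}{CL^3K^5},\qquad \delta_0=e^{-L/2}.$$
We assume throughout that
$$n\ge Kd/\tau.\tag{3}$$
Thus $K\ge10^5L$, the quantities $K/\kappa$ and $d/\tau$ are at most $n$, and $\delta_0\le\delta/n^5$.

Let $a:[-1,1]\to[\nu,1/10]$ equal $1/10$ on $[-1/2,1/2]$ and decrease linearly to $\nu$ at $\pm1$. Define
$$F_i(\theta)=a(\theta)(y_i-c\theta).$$
Then $|F_i|\le1/5$, and $F_i$ is $\frac12$-Lipschitz.

**States and actions.** A *state* consists of $\lambda>0$ and, for each example, a *scale* $s_i>0$ and an *anchor* $\theta_i\in[-1,1]$. It defines the ridge regression with
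$$u_i=x_i/s_i,\qquad t_i=\theta_i+F_i(\theta_i).$$
The prediction, deviation and tolerance of example $i$ are
$$p_i=\langle w,u_i\rangle,\qquad z_i=p_i-\theta_i,\qquad g_i=\gamma a(\theta_i)/10\ \ge\ 2/K.$$
The *actions* are the moves $(i,b)$ with $b\in\{-1,0,1\}$, and one more action called *advance*. Their scores are
$$q(i,\pm1)=\log\frac{(\pm z_i)_+}{g_i},\qquad q(i,0)=K\Big(\frac{h_i}\tau-1\Big),\qquad q(\text{advance})=1,$$
where $\log0=-\infty$.

> **Algorithm 1: Private Monotone Reweighting**
>
> **Require:** dataset $S$ and parameters $\eta,\alpha,\rho,\delta$.
>
> 1. Set $\lambda=1$. Set $s_i=\tau^{-1/2}$ and $\theta_i=0$ for all $i$.
> 2. For $k=1,\dots,K$:
>    - (a) Solve the current regression. Draw an action with probability proportional to $e^{2Lq}$.
>    - (b) If it is a move $(i,b)$, replace $\theta_i$ by $\theta_i+b/K$ clipped to $[-1,1]$, replace $s_i$ by $e^\kappa s_i$, and return to (a).
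>    - (c) If it is advance, draw $\hat w_k\sim\mathcal N(w,H^{-1})$ and replace $\lambda$ by $e^{-2}\lambda$.
> 3. Return $\hat w_k$, with $k$ drawn with probability proportional to $\exp(-\gamma n\operatorname{err}_S(\hat w_k)/2)$.

**Algorithm Overview.** The anchor $\theta_i$ follows the prediction $p_i$, and the offset $F_i$ pushes the prediction toward the observed label. When a prediction leaves $[-1,1]$, the scale grows to bring it back. The scale also grows when the leverage of the example is too large. A round ends once all deviations and leverages are small, and the regularization is then weakened.

Every move increases a scale, even when its purpose is only to shift an anchor. This is what makes the privacy cost telescope. Within a round, deviations may become large, and with them the influence of single examples. The logarithmic scores absorb this, since they compare deviations only up to constant factors.

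**Theorem 2.** *Assume (3). Algorithm 1 is $(2\gamma,7\delta_0)$-DP. On every dataset, it stops within $3n^2$ steps with probability at least $1-\delta_0$. If $S$ is drawn from an $\eta$-Massart halfspace, then with probability at least $1-\delta/2$ the output has error at most $\eta+\alpha+\mu_\rho$.*

Privacy is proved in Appendix A.3. Here we prove the other claims.

**Accuracy Proof for Algorithm 1.** A *history* is a sequence of actions, and the *transcript* is the history of the whole run. The state is determined by the history alone, without reference to the data.

Call an action *regular* if its score is within $1$ of the largest score. Call a history regular if all its actions are. Since advance has score $1$, we have:

- **(R1)** A regular move $(i,b)$ with $b\ne0$ has $bz_i\ge g_i$.
- **(R2)** A regular move $(i,0)$ has $h_i\ge\tau$ and $h_i\ge\max_jh_j-\tau/K$.
- **(R3)** At a regular advance, $|z_i|\le e^2g_i\le\gamma a(\theta_i)$ for all $i$.

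Let $\ell_i=\log(s_i\sqrt\lambda)$. A move of $i$ raises $\ell_i$ by $\kappa$, and an advance lowers it by $1$. Comparing the regression objective at $w$ and at $0$ shows that, in every state,
$$\sqrt\lambda\,\|w\|\le2\sqrt n,\qquad |z_i|\le2\sqrt n.\tag{4}$$
In particular, the scores are bounded above, so the algorithm stops almost surely.

The next two lemmas hold for every dataset. They are proved in Appendices A.1 and A.2.

**Lemma 3.** *Along any regular history:*

*(a) $\ell_i\le L$ for all $i$, each example is moved at most $2K/\kappa$ times, and there are at most $3n^2$ steps.*

*(b) $h_i\le16\tau$ for all $i$.*

*(c) For each $j$, $\sum P_{ij}^2\le81K\tau/\kappa$. The sum runs over the moves $(i,b)$ of the history, with $P_{ij}$ evaluated just before the move.*

**Lemma 4.** *Fix $j$. Suppose numbers $\tilde z_i,\tilde h_i$ are assigned to each state, and that at every state reached by a regular history,*
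$$|\tilde z_i-z_i|\le2(1+|z_j|)\,|P_{ij}|,\qquad|\tilde h_i-h_i|\le2P_{ij}^2\qquad\text{for all }i.\tag{5}$$
*Consider the perturbed process that uses $\tilde z_i,\tilde h_i$ in its scores. Its transcript is $(\gamma/4,\delta_0)$-close to that of Algorithm 1. Each of the two transcripts is regular, with respect to the original scores, with probability at least $1-\delta_0$.*

Lemma 4 with $\tilde z=z$ and $\tilde h=h$, together with Lemma 3(a), gives the bound on the number of steps.

Let $M=\{i:|\langle w^*,x_i\rangle|\ge\rho\}$. We next show that the scales of these examples keep pace with $1/\sqrt\lambda$. This is the only place where the noise assumption is used.

**Lemma 5.** *Let $\mathcal F$ be the event that, just before some advance, $\ell_i<1-L$ for some $i\in M$. Then $\Pr[\mathcal F]\le(n+1)\delta_0/\gamma$.*

*Proof.* Condition on $x_1,\dots,x_n$. The variables $\xi_i=y_i\operatorname{sign}\langle w^*,x_i\rangle$ are independent, with $\Pr[\xi_i=-1]\le\eta$. On $\mathcal F$, take the first state that witnesses the event and define
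$$\omega_i=\frac{a(\theta_i)\,|\langle w^*,x_i\rangle|}{s_i},\qquad \pi_i=\frac{\omega_i}{\sum_j\omega_j}.$$
Off $\mathcal F$, let $\pi_i=0$. Each $\pi_i\in[0,1]$ is a function of the transcript alone, and $\sum_i\pi_i=\mathbf 1_{\mathcal F}$. We bound $\mathbb E\sum_i\xi_i\pi_i$ from both sides.

*Upper bound.* Suppose $\mathcal F$ occurs and the transcript is regular. The normal equations read
$$\lambda w=\sum_i(F_i(\theta_i)-z_i)u_i.$$
Take the inner product with $w^*$. By (R3), (4) and $|\theta_i|\le1$,
$$\sum_i\omega_i(\xi_i-c-\gamma)\le\lambda\langle w,w^*\rangle\le2\sqrt{n\lambda}.$$
The witnessing example alone gives $\sum_i\omega_i\ge\nu\rho\sqrt\lambda\,e^{L-1}\ge2\sqrt{n\lambda}/\gamma$. Hence $\sum_i\xi_i\pi_i\le c+2\gamma$. Allowing for irregular transcripts,
$$\mathbb E\sum_i\xi_i\pi_i\le(c+2\gamma)\Pr[\mathcal F]+\delta_0.$$

*Lower bound.* In any fixed state, flipping $y_j$ changes $t_j$ by at most $1/5$. It therefore changes each $z_i$ by at most $|P_{ij}|/5$, and leaves the leverages unchanged. By Lemma 4, the transcripts for the two values of $y_j$ are $(\gamma/4,\delta_0)$-close, whatever the other labels are. Since the labels are independent,
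$$\mathbb E[\pi_j\mid\xi_j=-1]\le e^{\gamma/4}\,\mathbb E\pi_j+\delta_0.$$
It follows that
$$\mathbb E[\xi_j\pi_j]\ge\mathbb E\pi_j-2\eta\,\mathbb E[\pi_j\mid\xi_j=-1]\ge(1-2\eta-\gamma)\,\mathbb E\pi_j-\delta_0.$$
Summing over $j$ gives
$$\mathbb E\sum_j\xi_j\pi_j\ge(c+3\gamma)\Pr[\mathcal F]-n\delta_0.$$
Comparing the two bounds proves the lemma. ∎

We now show that some round has anchors that mostly agree with the labels.

**Lemma 6.** *Suppose the transcript is regular and $\mathcal F$ does not occur. Then at some advance, at most $(\eta+3\gamma)n$ examples $i\in M$ have $y_i\theta_i\le1/4$.*

*Proof.* By the hypothesis and Lemma 3(a), throughout the run we have $|\ell_i|\le L$ for $i\in M$, and $\ell_i\le L$ for all $i$.

Let $\psi$ equal $-1$ on $(-\infty,1/4]$, equal $1$ on $[1/2,\infty)$, and be linear in between. Define
$$e_i(\theta)=\begin{cases}\psi(y_i\theta)-c,&i\in M,\\ 1-c,&i\notin M.\end{cases}$$
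Each $e_i$ is $8$-Lipschitz, satisfies $|e_i|\le2$, and obeys
$$bF_i(b)=\nu(by_i-c)\le\nu e_i(b)\qquad(b=\pm1).\tag{6}$$
Define also
$$G_i(p,\theta)=\tfrac12(p-\theta)^2-F_i(\theta)(p-\theta)-\int_0^\theta F_i .$$
As a function of $p$, this is $\frac12(p-\theta-F_i(\theta))^2$ plus a constant. Moreover $G_i\ge-1/4$, and almost everywhere
$$\partial_\theta G_i=-(1+F_i'(\theta))(p-\theta).\tag{7}$$

Our potential is
$$\Phi=\min_v\Big\{\sum_iG_i(\langle v,u_i\rangle,\theta_i)+\frac\lambda2\|v\|^2\Big\}+\frac1\tau\log\det\frac H\lambda-\nu\sum_ie_i(\theta_i)\,\ell_i .$$
The minimum is attained at $v=w$. Initially $\Phi\le n+2\nu nL$, as seen by taking $v=0$ and using $\log\det(I+A)\le\operatorname{tr}A$. At the end, $\Phi\ge-n/4-2\nu nL$. So $\Phi$ falls by at most $2n$ over the run.

We claim that no move increases $\Phi$. It suffices to show this with $v$ held at the value of $w$ before the move. We shift the anchor first and change the scale second.

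*The scale change.* Let $t$ be the target of example $i$, so that $|t|\le6/5$. As $\log s_i$ grows, $p=\langle v,u_i\rangle$ has derivative $-p$. The first and third terms of $\Phi$ therefore change at the combined rate
$$-p(p-t)-\nu e_i(\theta_i)\le t^2/4+2\nu\le1/2.\tag{8}$$
So they rise by at most $\kappa/2$. The second term changes by
$$\frac1\tau\log\big(1-(1-e^{-2\kappa})h_i\big)\le-\frac{\kappa h_i}\tau\le0.$$

*Case 1: $b=0$.* By (R2), the second term falls by at least $\kappa$. This outweighs the rise of $\kappa/2$.

*Case 2: $b\ne0$ and $\theta_i\ne b$.* The anchor shifts by $1/K\le g_i/2$. By (R1), $b(p_i-\theta)\ge g_i/2$ throughout the shift. By (7), $G_i$ falls by at least $g_i/(4K)$.

Anchors lie on the grid $\mathbb Z/K$, which contains $\pm1/2$. Hence $e_i$ can change only if $i\in M$ and $|\theta_i|\le1/2$. In that case $g_i=\gamma/100$, and the third term changes by at most $8\nu L/K\le g_i/(8K)$.

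The shift thus lowers $\Phi$ by at least $g_i/(8K)\ge\kappa/2$, which pays for the scale change.

*Case 3: $b\ne0$ and $\theta_i=b$.* The anchor does not shift. Put $\bar p=bp$ and $f=bF_i(b)$. By (R1), $\bar p\ge(1+g_i)e^{-\kappa}\ge1$ throughout the scale change. By (6), the left side of (8) is at most
$$-\bar p(\bar p-1-f)-f=-(\bar p-1)(\bar p-f)\le0.$$
This proves the claim.

An advance does not increase the first term of $\Phi$. It raises the second term by at most $2d/\tau$, and changes the third by $\nu\sum_ie_i(\theta_i)$. There are $K$ advances, so at one of them
$$\frac1n\sum_ie_i(\theta_i)\ge-\frac2{\nu K}-\frac{2d}{\nu\tau n}\ge-\frac4{\nu K}\ge-\gamma,$$
where we used (3).

Suppose $\beta n$ examples of $M$ have $y_i\theta_i\le1/4$ at this advance. These have $e_i=-1-c$, and all other examples have $e_i\le1-c$. Hence $1-c-2\beta\ge-\gamma$, which gives $\beta\le\eta+3\gamma$. ∎

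*Proof of the accuracy claim in Theorem 2.* Assume the transcript is regular and $\mathcal F$ does not occur. Let $k$ be the round given by Lemma 6. By (R3), all but $(\eta+3\gamma)n$ examples of $M$ have $y_ip_i>1/5$ at its end.

Given the data and the transcript, $\langle\hat w_k-w,u_i\rangle\sim\mathcal N(0,h_i)$, with $h_i\le16\tau$. With probability at least $1-ne^{-L}$, all these variables are below $1/5$ in absolute value. In that case
$$\operatorname{err}_S(\hat w_k)\le\eta+3\gamma+(n-|M|)/n.$$

Condition (3) gives $n\ge C(d+L)/\gamma^2$. So each of the following fails with probability at most $e^{-L}$:

- $(n-|M|)/n\le\mu_\rho+\gamma$, by Hoeffding's inequality.
- Step 3 loses at most $\gamma$ in empirical error.
- $|\operatorname{err}-\operatorname{err}_S|\le\gamma$ for all halfspaces, by the VC inequality.

The output then has error at most $\eta+\mu_\rho+6\gamma$. The total failure probability is at most
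$$\delta_0+(n+1)\delta_0/\gamma+(n+3)e^{-L}\le\delta/2.\qquad ∎$$

*Proof of Theorem 1.* Since $K=O(L/\alpha^2)$, we have $Kd/\tau=O(dL^9/\alpha^{14})$. Thus (3) holds for some $n=O\big(d\alpha^{-14}\log^9\frac d{\alpha\rho\delta}\big)$.

Stop Algorithm 1 with a fixed output if it exceeds $3n^2$ steps. On every dataset, this changes the output distribution by at most $\delta_0$ in total variation. The resulting algorithm is $(\alpha/4,\delta)$-DP and fails with probability at most $\delta$. It runs in polynomial time, because each step is one ridge regression.

Running it on a random $n$-subset of $\lceil n/\epsilon\rceil$ examples gives $(\epsilon,\delta)$-DP. ∎

### 3.1 Lower Bound

Linear dependence on $d$ is necessary, by the classical shattering argument. Let $x$ be uniform on the standard basis, let $w^*$ be uniform on $\{\pm d^{-1/2}\}^d$, and let the labels be noiseless. This is an $\eta$-Massart halfspace with $\mu_\rho=0$ for all $\rho\le d^{-1/2}$.

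After $m$ examples, the labels of at least $d-m$ basis vectors are still uniformly random. Any learner therefore has expected error at least $\frac12(1-m/d)$. The guarantee of Theorem 1 thus requires $m\ge(1-2(\eta+\alpha+\delta))\,d$.

## A Missing Proofs from Section 3

### A.1 Proof of Lemma 3

**(a)** Initially $0\le\ell_i<L-1$. Whenever $\ell_i\ge L-1$, we have $h_i\le e^{-2\ell_i}<\tau$, and (4) gives $|p_i|\le2\sqrt n\,e^{-\ell_i}\le1/K$. In such a state, (R2) rules out the move $(i,0)$. By (R1), any other move of $i$ has $b\theta_i\le-1/K$, so it takes the anchor one grid step toward $0$.

Hence $i$ is moved at most $K$ times during any period in which $\ell_i\ge L-1$. This gives $\ell_i\le L-1+(K+1)\kappa\le L$.

Since $\lambda\ge e^{-2K}$, we have $0\le\log s_i\le L+K\le2K$. So $i$ is moved at most $2K/\kappa$ times, and there are at most $K+2nK/\kappa\le3n^2$ steps.

**(b)** Write $h_{\max}=\max_ih_i$. Initially $h_{\max}\le\tau$. By induction, assume $h_{\max}\le16\tau$ in all states of the history before the last.

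First consider an action that is not of the form $(i,0)$. By (4), its score is at most $L$. Regularity then gives $K(h_{\max}/\tau-1)\le L+1$, so $h_{\max}\le2\tau$. No action shrinks $H$ by more than a factor $e^2$. Thus $h_{\max}\le15\tau$ afterward.

Now consider a move $(i,0)$, and mark the new values with primes. The other leverages do not decrease, and the sum $d-\lambda\operatorname{tr}H^{-1}$ of all leverages does not increase. By (R2) and the inductive hypothesis,
$$h_i'\ge e^{-2\kappa}h_i\ge h_{\max}-\frac{2\tau}K,\qquad h_{\max}'\le e^{2\kappa}h_{\max}\le h_{\max}+\frac{2\tau}K.\tag{9}$$

For integers $m\ge0$, let
$$v_m=15\tau+\frac{4m\tau}K,\qquad X_m=\sum_j(h_j-v_m)_+ .$$
Then $X_m=0$ initially, and also after every action that is not of the form $(i,0)$. A move $(i,0)$ with $h_i'\ge v_m$ does not increase $X_m$, because the $i$th term falls by at least the total rise in the other leverages.

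So if $X_m$ increases, then $h_i'<v_m$, and (9) gives $h'_{\max}\le v_m+4\tau/K$. In the new state, each positive term of $X_m$ is at most $4\tau/K$. For $m\ge1$, the corresponding term of $X_{m-1}$ is larger by $4\tau/K$. Therefore $X_m\le X_{m-1}/2$ in that state.

Taking maxima over the history gives $\max X_m\le\frac12\max X_{m-1}$. Since $X_0\le d$, we get $X_m\le2^{-m}d$. With $m=\lceil2L\rceil$,
$$h_{\max}\le15\tau+4m\tau/K+2^{-m}d\le16\tau.$$

**(c)** We follow $h_j$ along the history.

- By (1), a move of $i\ne j$ raises it by at least $(1-e^{-2\kappa})P_{ij}^2\ge\kappa P_{ij}^2$.
- An advance does not lower it.
- A move of $j$ lowers it by at most $2\kappa\cdot16\tau$, and there are at most $2K/\kappa$ such moves.

Since $0\le h_j\le16\tau$ throughout,
$$\kappa\sum_{\text{moves of }i\ne j}P_{ij}^2\le16\tau+64K\tau\le80K\tau.$$
The moves of $j$ itself contribute at most $(2K/\kappa)(16\tau)^2\le K\tau/\kappa$. ∎

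### A.2 Proof of Lemma 4

**Sensitivity of the scores.** Fix a state reached by a regular history. Let $U\ge1$ be its largest score, and let $\tilde q$ denote the perturbed scores. Put $\zeta_i=32K|P_{ij}|$. By Lemma 3(b), $|P_{ij}|\le16\tau$, so $\zeta_i\le1/4$.

For a move $(i,0)$, (5) gives
$$|\tilde q-q|\le2KP_{ij}^2/\tau\le\zeta_i.$$
For a move $(i,\pm1)$, note that $|z_j|\le g_je^U\le e^U$. Together with (5) and $g_i\ge2/K$, this gives
$$|e^{\tilde q}-e^q|\le2K|P_{ij}|\,e^U.$$
In both cases, a regular move has $|\tilde q-q|\le\zeta_i$, and an irregular move has $\tilde q\le U-1+\zeta_i$. The score of advance is unchanged.

**Restriction to regular actions.** By these bounds, under either system of scores, every irregular action scores at least $1/2$ below the maximum. Each process therefore takes an irregular action at this state with probability at most $(3n+1)e^{-L}$.

Define the *restricted* version of each process by conditioning every step on choosing a regular action. By Lemma 3(a), each process can be coupled to agree with its restricted version except with probability $12n^3e^{-L}\le\delta_0/10$. This proves the regularity claim. It now suffices to show that the restricted transcripts are $(\gamma/4,e^{-L})$-close.

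**The likelihood ratio.** For a regular action, let $D=2L(q-\tilde q)$. Then $D=0$ for advance, and $|D|\le64LK|P_{ij}|$ for a move of $i$. By Lemma 3(c), the chosen actions of every regular transcript satisfy
$$\sum D^2\le V:=(64LK)^2\cdot\frac{81K\tau}\kappa\le\frac{10^6\gamma^2}{CL}.$$
Set $r=8L/\gamma$. For large $C$, we have $3rV\le\gamma/8$, and $r|D|\le1/4$ for every regular action.

Consider one step, with expectations taken under the restricted original process. The log-likelihood ratio of the chosen action is $Y=D+\log\mathbb Ee^{-D}$. For $|x|\le1/4$, we have $e^{x-3x^2}\le1+x-x^2$ and $e^{-x}\le1-x+x^2$. Hence
$$\mathbb E\,e^{rY-3r^2D^2}=\mathbb E\big[e^{rD-3r^2D^2}\big]\big(\mathbb Ee^{-D}\big)^r\le\exp\big(\mathbb E[rD-r^2D^2]+r\,\mathbb E[-D+D^2]\big)\le1.$$
Thus $\exp(r\sum Y-3r^2\sum D^2)$ is a supermartingale. By Markov's inequality, with probability at least $1-e^{-L}$,
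$$\sum Y\le3rV+L/r\le\gamma/4.$$

Both restricted processes are supported on regular transcripts. The same argument therefore applies with their roles exchanged and $D$ replaced by $-D$. This proves closeness. ∎

### A.3 Privacy of Algorithm 1

Fix $S$ and $j$. Let $S_{-j}$ be $S$ with example $j$ deleted. We compare the lists $(\hat w_1,\dots,\hat w_K)$ produced on $S$ and on $S_{-j}$, with the same parameter values in both runs.

**A hybrid process.** The hybrid keeps a state for all $n$ examples. It scores the moves of $j$ using the regression on $S$, and all other actions using the regression on $S_{-j}$. At an advance, it draws from $\mathcal N(w',H'^{-1})$, where $w'$ and $H'=H-u_ju_j^\top$ belong to the regression on $S_{-j}$.

Moves of $j$ do not affect the regression on $S_{-j}$. Conditioned on not moving $j$, a step of the hybrid is exactly a step of the algorithm on $S_{-j}$. The scores are bounded above, so the hybrid stops almost surely. Its list therefore has the same distribution as the list produced on $S_{-j}$.

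**The transcripts.** By (1) and (2), for $i\ne j$ the hybrid uses
$$\tilde z_i=z_i-\frac{P_{ij}\,(F_j(\theta_j)-z_j)}{1-h_j},\qquad\tilde h_i=h_i+\frac{P_{ij}^2}{1-h_j}.$$
For $j$ it uses $\tilde z_j=z_j$ and $\tilde h_j=h_j$. By Lemma 3(b), these values satisfy (5). By Lemma 4, the hybrid transcript is $(\gamma/4,\delta_0)$-close to the transcript on $S$, and each is regular except with probability $\delta_0$.

**The Gaussian draws.** Fix a regular transcript and one of its advances. Apply the map $v\mapsto H^{1/2}(v-w)$ to both Gaussians. By (2), they then differ only along the direction $H^{-1/2}u_j$. In that direction they are $\mathcal N(0,1)$ and $\mathcal N(m,(1-h_j)^{-1})$, where (R3) gives
$$|m|=\frac{\sqrt{h_j}\,|F_j(\theta_j)-z_j|}{1-h_j}\le\sqrt{h_j}\le4\sqrt\tau .$$

At a point $x$, the log-ratio of the two densities has absolute value at most
$$h_jx^2/2+|mx|+m^2/2+h_j.$$
This is $O(\sqrt{\tau L})$ for $|x|\le3\sqrt L$, and each distribution puts mass at most $e^{-L}$ outside that interval. The $K$ draws are independent given the transcript. They are therefore jointly $(O(K\sqrt{\tau L}),Ke^{-L})$-close, and hence $(\gamma/4,\delta_0)$-close for large $C$.

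**Conclusion.** We compose the bounds for the transcript and the draws, and add $\delta_0$ for irregular transcripts. This shows that the lists produced on $S$ and $S_{-j}$ are $(\gamma/2,3\delta_0)$-close.

Two datasets that differ only in example $j$ have the same $S_{-j}$, so their lists are $(\gamma,7\delta_0)$-close. Step 3 is $(\gamma,0)$-DP given the list. Thus Algorithm 1 is $(2\gamma,7\delta_0)$-DP. ∎
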